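# The range of consistent penalties of Generalized Information Criterion for a growing logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many relevant predictors a logistic model may have before no penalty makes Generalized Information Criterion select it. Suppose that the design and the true log-odds are bounded and that sparse eigenvalues are bounded below. We show that, up to constants, consistency is guaranteed exactly for penalties between $\log P+d^2/n$ and $n\min\{\beta_{\min}^2,\beta_{\min}/d\}$, where $d$ of the $P$ predictors are relevant. For the strongest possible signals and polynomial $P$ the critical size is $d\asymp n^{4/7}$. Below it the penalty $n^{1/7}$ is consistent, and above it all penalties can fail at once. A pruning step extends consistency to $d=o((n/\log P)^{2/3})$. We also find the worst-case rate of maximum likelihood estimators over supermodels of the true model.

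## 1 Introduction

Consider an $n\times(P+1)$ matrix $X$ with rows $x_i'$, whose column number $0$ consists of ones. Given $X$, the coordinates of $Y=(y_1,\dots,y_n)'$ are independent and binary, with
$$\mathscr P(y_i=1\mid X)=p(x_i'\beta_0),\qquad p(t)=1/(1+e^{-t}).$$
A model is a set $s\subseteq\{1,\dots,P\}$, and it is always fitted with an intercept. Put $s_0=\{j\ge1:\beta_{0,j}\ne0\}$, $d=|s_0|$ and $\beta_{\min}=\min_{j\in s_0}|\beta_{0,j}|$. If $\hat l(s)$ is the supremum of the log-likelihood in model $s$, Generalized Information Criterion with penalty $a$ is
$$GIC_a(s)=-2\hat l(s)+a|s|.$$
It is minimized over $\mathscr M=\{s:|s|\le k\}$, where $k\ge d$. All these quantities may depend on $n$.

Building on Chen and Chen [5], Mielniczuk and Szymanowski [11] proved that the minimizer is consistent when $k\log P=o(a)$, $a=o(n)$ and $k^2\log P=o(n)$. They let $k$ diverge but keep $s_0$ fixed. They also assume that the Hessian is almost constant on a ball of fixed radius (their condition C2). For bounded, well-conditioned designs this is automatic when $k$ is fixed, but not when $k\to\infty$.

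We ask what happens to this range of penalties when $s_0$ grows and C2 is replaced by boundedness, and in particular when the range becomes empty. In Gaussian linear regression it extends from $\log P$ to $n\beta_{\min}^2$ (cf. [8]), so that $d$ may be almost of order $n$. For generalized linear models, sufficient conditions allowing $d\to\infty$ are given in [2, 7, 10]. Lee, Chae and Martin [9] recently obtained consistency of Bayesian selection for $d^3\log P=o(n)$. The design-free likelihood ratio bound of [4] has order $d\log(en/d)$, and so does not resolve the effect of adding one variable. We know of no earlier determination of the size at which every penalty fails.

Theorems 1 and 2 show that, up to constants and in the worst case over designs, the range is
$$\log P+\frac{d^2}{n}\ \lesssim\ a\ \lesssim\ \Delta_n:=n\min\Big\{\beta_{\min}^2,\ \frac{\beta_{\min}}d\Big\}.\tag{1}$$
Two terms in (1) are absent in the linear model. The term $d^2/n$ comes from the bias caused by many fitted parameters, a classical effect [13, 14]. The term $n\beta_{\min}/d$ appears because the logistic loss grows only linearly. It may be cheap to delete half of the true predictors and concentrate the whole resulting error on $n/d$ observations. Our assumptions force $\beta_{\min}=O(d^{-1/2})$, and at this signal strength the two terms meet at $d=n^{4/7}$. As a byproduct, Theorem 3 gives the counterpart for bounded designs of the uniform rate in Lemma 2 of [11].

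The main tool is Lemma 3, a global upper bound on the likelihood which replaces the usual local quadratic expansion. It uses a quadratic-linear lower bound on the loss, as in [1], and chaining with Maurey's empirical method, as in [15]. The recursion in the chaining argument adapts the way Dai and Temlyakov [6] pass from entropy bounds for sparse $L_2$ balls to bounds for $L_1$ balls.

## 2 Main results

With $\phi(t)=\log(1+e^t)$, the log-likelihood is $l(\beta)=Y'X\beta-\sum_i\phi(x_i'\beta)$. Its maximizer in model $s$, padded with zeros, is $\hat\beta(s)$. The matrix $X_s$ consists of the columns in $s\cup\{0\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Throughout, $2\le k\le P$, $P\to\infty$ and
$$\rho_n^2:=k\log^3k\,\log P/n\to0.\tag{2}$$
We impose the following conditions, with a constant $M\ge1$.

$B1$: $|x_{ij}|\le M$ and $|x_i'\beta_0|\le M$ for all $i,j$.

$B2$: $\lambda_{\min}(X_s'X_s/n)\ge1/M$ whenever $|s|\le3k$.

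Positive constants $c,C$ may change from line to line. They depend only on $M$ unless stated otherwise. We write w.h.p. for "with probability tending to 1".

*Remark 1.* The lemmas and the upper bounds are proved for deterministic $X$ satisfying $B1$ and $B2$. The probability estimates are uniform over such designs. By conditioning, these results also hold for random $X$ satisfying $B1$ and $B2$ w.h.p.

Let $\psi(t)=\min\{t^2,|t|\}$, and note that $\psi(t+t')\le4\psi(t)+4\psi(t')$. For $u\in\mathbb R^n$ put
$$\Psi(u)=\frac1n\sum_i\psi(u_i),\qquad |u|_q=\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q}.$$

**Lemma 1.** *Let $u=X_s\delta$ with $|s|\le3k$, and let $L_s=\sqrt{M^3(|s|+1)}$. Then*
$$\|\delta\|\le\sqrt M|u|_2,\qquad M\|\delta\|_1\le L_s|u|_2,\qquad |u|_2\le\max\{\sqrt{\Psi(u)},\,L_s\Psi(u)\}.$$

*Proof.* The first bound is $B2$, and the second follows by the Schwarz inequality. Hence $\|u\|_\infty\le L_s|u|_2$. It remains to note that $|u|_2^2\le\Psi(u)\max\{1,\|u\|_\infty\}$. ∎

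Let $V_j$ be the set of vectors $X\delta$ such that $\delta$ has at most $j$ nonzero coordinates outside $s_0\cup\{0\}$.

**Lemma 2.** *Let a random vector $\xi$ satisfy $X_{s_0}'\xi=0$ and $Ee^{\xi'w}\le e^{C\|w\|^2}$ for all $w$. For every $\eta>0$ there is $C_\eta$ such that w.h.p.*
$$\xi'u\le\eta n\Psi(u)+C_\eta\, j\log P\qquad\text{for all }0\le j\le k,\ u\in V_j.$$

*Proof.* Fix $j$ and $\theta\in\{1,\frac12,\frac14,\dots\}$, and let $T=\{u\in V_j:\Psi(u)\le\theta\}$. Put $L=2M^{3/2}$ and $r_i=2^{-i}\,8L\sqrt k\,\theta$. A difference $w$ of two elements of $T$ involves at most $3k$ predictors and has $\Psi(w)\le8\theta$. By Lemma 1, the diameter of $T$ in $|\cdot|_2$ is at most $\max\{8\sqrt\theta,r_0\}$.

We claim that a set $U\subseteq T$ of diameter at most $r\in(8\sqrt\theta,r_0]$ can be split into at most
$$\exp(Ck\theta^2r^{-2}\log k\log P)\tag{3}$$
sets of diameter at most $r/2$. Let $t=r^2/(64\theta)$ and $q=\log(L^2k)>2$. Then $1<t\le L\sqrt k\,r/8$.

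Fix $u_0\in U$. By Lemma 1, for $u\in U$ the vector $u-u_0$ is a convex combination of the columns of $X$ multiplied by $\pm L\sqrt k\,r/M$. Draw $N$ of these vectors independently, with the convex weights as probabilities. Hoeffding's inequality in each coordinate shows that, for some outcome, their average is within $Cr\sqrt{qk/N}$ of $u-u_0$ in $|\cdot|_q$. This distance is at most $t/(2e)$ for a suitable integer $N\le Ck\theta^2r^{-2}\log k$.

There are at most $(2P+2)^N$ averages, and we split $U$ according to the one assigned to $u$. A difference $w$ of two elements of the same part has $|w|_q\le t/e$. Since $w_i^2\le t\psi(w_i)+t^2(|w_i|/t)^q$, we obtain
$$|w|_2^2\le8\theta t+t^2e^{-q}\le r^2/8+r^2/64<r^2/4,$$
which proves the claim.

Let $J$ be the least $i\ge0$ with $r_i\le8\sqrt\theta$. Then $J\le C\log k$, and $J=0$ when $\theta\le1/(L^2k)$. Iterating (3) gives nested partitions of $T$ at levels $1\le i\le J$. Level $i$ has at most $e^{Q_i}$ parts, each of diameter at most $r_i$, where $Q_i=C4^i\log k\log P\ge2\log P$.

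Choose a point in each part. Let $\pi_iu$ be the point chosen for $u$ at level $i$, and let $\pi_0u=0$. Outside an event of probability at most $e^{-Q_i}\le P^{-2}$,
$$\max_{u\in T}\xi'(\pi_iu-\pi_{i-1}u)\le Cr_{i-1}\sqrt{nQ_i}\le C\theta\sqrt{nk\log k\log P}.$$
There are at most $Ck\log^2k=o(P^2)$ triples $(j,\theta,i)$, so w.h.p. all these inequalities hold. W.h.p. also $\|X'\xi\|_\infty\le C\sqrt{n\log P}$.

The remainder $u-\pi_Ju$ equals $X\delta$, where $\|\delta\|\le8\sqrt{M\theta}$ and $\delta$ has at most $2j$ nonzero coordinates outside $s_0\cup\{0\}$. Only these coordinates contribute to $\xi'X\delta$. Summing along the chain and choosing $\theta\in[\Psi(u),2\Psi(u))$, we get
$$\xi'u\le C\sqrt{n\Psi(u)\,j\log P}+C\rho_nn\Psi(u)\qquad\text{if }0<\Psi(u)\le1.\tag{4}$$
This implies the assertion for such $u$. If $\Psi(u)>1$, choose $\lambda\in(0,1)$ with $\Psi(\lambda u)=1$. Then $1/\lambda\le\Psi(u)$, and (4) applied to $\lambda u$ gives $\xi'u\le C\rho_nn\Psi(u)$. ∎

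Let $p_0=EY$, $\Pi=\mathrm{Cov}(Y)$ and $H_n=X_{s_0}'\Pi X_{s_0}$. We compare all models with the Newton step from the true parameter,
$$\bar\beta=\beta_0+H_n^{-1}X_{s_0}'(Y-p_0),$$
where the increment is padded with zeros.

**Lemma 3.** *W.h.p. $\|\bar\beta-\beta_0\|_\infty\le C\sqrt{\log P/n}$, and every $\beta$ with $j\le k$ nonzero coordinates outside $s_0\cup\{0\}$ satisfies*
$$l(\beta)-l(\bar\beta)\le C\big(j\log P+1+d^2/n\big)-cn\Psi\big(X(\beta-\bar\beta)\big).\tag{5}$$
*On this event $\hat\beta(s)$ exists for every $s\in\mathscr M$.*

*Proof.* By $B1$, the diagonal of $\Pi$ is bounded away from zero. So the rows of $H_n^{-1}X_{s_0}'$ have squared norms at most $C/n$, and Hoeffding's inequality gives the first assertion.

Write $v=X(\bar\beta-\beta_0)=G(Y-p_0)$, where $G=X_{s_0}H_n^{-1}X_{s_0}'$. We have $\|G\|\le C$, and the rows of $G$ have squared norms at most $C(d+1)/n$. As (2) implies $(d+1)\log n=o(n)$, w.h.p. $\|v\|_\infty\le1/2$.

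Moreover $E\sum v_i^4\le C(d+1)^2/n$. The function $Y\mapsto(\sum v_i^4)^{1/4}$ is convex, with Lipschitz constant at most $C((d+1)/n)^{1/4}\to0$. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [3, Theorem 6.10]. Hence w.h.p.
$$\sum_iv_i^4\le C(1+d^2/n).\tag{6}$$

Put $\tilde p=p_0+\Pi v$ and $\xi=Y-\tilde p=(I-\Pi G)(Y-p_0)$. This $\xi$ satisfies the assumptions of Lemma 2. When $\|v\|_\infty\le1/2$, the $\tilde p_i$ are bounded away from $0$ and $1$. By Taylor's formula their logits are $\tilde\eta_i=x_i'\bar\beta+e_i$, with $|e_i|\le Cv_i^2$. The convex functions
$$D_i(t)=\phi(\tilde\eta_i+t)-\phi(\tilde\eta_i)-\tilde p_it$$
satisfy $c\psi(t)\le D_i(t)\le t^2/8$. Since $\psi(u_i-e_i)\ge\psi(u_i)/4-e_i^2$, for $u=X(\beta-\bar\beta)$ we have
$$l(\beta)-l(\bar\beta)=\xi'u-\sum_iD_i(u_i-e_i)+\sum_iD_i(-e_i)\le\xi'u-cn\Psi(u)+C\sum_iv_i^4.$$
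Now (5) follows from (6) and Lemma 2 with $\eta=c/2$. By (5) and $B2$, $l(\beta)\to-\infty$ as $\|\beta\|\to\infty$ within any $s\in\mathscr M$, so the maximum is attained. ∎

We can now show that (1) is sufficient. Part (ii) shows that a pruning step removes the requirement $a\gtrsim d^2/n$.

**Theorem 1.** *Assume $B1$, $B2$ and $d\ge1$. There is $A=A(M)$ such that w.h.p. the following holds for all $a\in[A\log P,\ \Delta_n/A]$ and all $s\in\mathscr M$ with $GIC_a(s)\le GIC_a(s_0)$.*

*(i) $s\supseteq s_0$ and $|s\setminus s_0|\le Ad^2/(na)$. In particular, $s_0$ is the unique minimizer of $GIC_a$ if also $a>Ad^2/n$.*

*(ii) $s_0=\{i\in s:|\hat\beta_i(s)|>a|s|/n\}$.*

*Proof.* We work on the event of Lemma 3, with $n$ large. Constants $c,C$ do not depend on $A$. The inequality $a\le\Delta_n/A$ means that
$$\sqrt{a/n}\le\beta_{\min}/\sqrt A,\qquad da/n\le\beta_{\min}/A.\tag{7}$$
By $B1$ and $B2$, $\sqrt d\,\beta_{\min}\le\|\beta_0\|\le M^{3/2}$. As $a\to\infty$, (7) yields $d^{3/2}\le n$.

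Let $j=|s\setminus s_0|$, $h=|s_0\setminus s|$ and $u=X(\hat\beta(s)-\bar\beta)$. Since $\hat l(s_0)\ge l(\bar\beta)$, we have $\hat l(s)-l(\bar\beta)\ge(j-h)a/2$. For large $A$, (5) therefore gives
$$cn\Psi(u)+ja/4\le ha/2+C(1+d^2/n).\tag{8}$$
In particular $j\le3d$. Apply Lemma 1 to $s\cup s_0$, using $h\le d$ and $d^{5/2}/n^2\le d/n$. We obtain
$$\|\hat\beta(s)-\bar\beta\|\le C\sqrt h\Big(\sqrt{\frac an}+\frac{da}n\Big)+C\Big(\frac1{\sqrt n}+\frac dn\Big)\le\frac{\sqrt h+1}{10}\,\beta_{\min},\tag{9}$$
where the last step holds for large $A$ by (7).

For large $A$ we also have $\|\bar\beta-\beta_0\|_\infty\le\beta_{\min}/10$. The left side of (9) is then at least $0.9\sqrt h\,\beta_{\min}$, which forces $h=0$. If $j\ge1$, (8) now gives $ja/8\le Cd^2/n$. This proves (i).

For $i\in s_0$, (9) and (7) give $|\hat\beta_i(s)|\ge0.8\beta_{\min}>4da/n\ge a|s|/n$. If there is $i\in s\setminus s_0$, then $d^2/n\ge a/A\ge1$ by (i). Since $\bar\beta_i=0$, the first inequality in (9) gives $|\hat\beta_i(s)|\le Cd/n<a|s|/n$. This proves (ii). ∎

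The next result shows that a single design attains both ends of (1). It holds for all penalties simultaneously, so it also covers penalties chosen from the data.

**Theorem 2.** *Let $d\to\infty$ through powers of 4, with $d<k$ and $P\ge d^{1+\varepsilon}$ for a fixed $\varepsilon>0$. Let $0<b\le d^{-1/2}$, where $b$ may depend on $n$. There are a vector $\beta_0$ with $d$ nonzero slopes, all equal to $b$, and a design with i.i.d. rows and entries in $\{-1,0,1\}$, such that w.h.p. $B1$ and $B2$ hold with an absolute $M$ and, for some $c=c(\varepsilon)>0$:*

*(i) every $a$ for which $s_0$ minimizes $GIC_a$ over $\mathscr M$ satisfies*
$$c(\log P+d^2/n)\le a\le4\Delta_n+16;$$

*(ii) if $\Delta_n\le c\log P$, then $\hat l(s)>\hat l(s_0)$ for some $s$ with $|s|=d$.*

*Proof.* Let $W$ be the Kronecker power, of order $d$, of the $4\times4$ matrix $\mathbf 1\mathbf 1'-2I$. Its rows $w_1',\dots,w_d'$ are orthogonal sign vectors, each with sum $\sqrt d$.

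With probability $1/2$ an observation is a control, for which predictors $1,\dots,d$ vanish and predictor $d+1$ equals 1. Otherwise it falls into one of $2d$ equally likely cells $(\nu,\pm)$, where the first $d$ predictors equal $\pm w_\nu$ and predictor $d+1$ vanishes. The remaining predictors, called noise, are independent random signs, independent of the group.

Take the intercept equal to 2, the first $d$ slopes equal to $b$ and the other slopes zero. The true log-odds are 2 for controls and $2\pm b\sqrt d\in[1,3]$ in the cells, so $B1$ holds.

Put $m=n/(4d)$, so that $m/\log d\to\infty$. W.h.p. all cell sizes lie in $[m/2,2m]$ and there are $n_0\ge n/3$ controls. We condition on such an allocation. The Gram matrix of columns $0,\dots,d+1$ then has all eigenvalues of order $n$. The standard net bounds for subgaussian matrices [16, Chapter 4] and a union bound show that, w.h.p. and uniformly over matrices $Z$ of at most $3k$ noise columns,
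$$\|Z'Z/n-I\|=o(1),\qquad\|\Pi_0Z\|=O(\sqrt{k\log P})=o(\sqrt n).\tag{10}$$
Here $\Pi_0$ is the projection onto the span of columns $0,\dots,d+1$. This proves $B2$, and shows that the eigenvalues in $B2$ are also bounded above.

Let $n_g,\bar y_g,p_g$ be the size, mean response and true probability of each of the $2d+1$ groups. By Hoeffding's inequality $\max_g|\bar y_g-p_g|=o_P(1)$. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence of Bernoulli laws. W.h.p.
$$\hat l(s_0)-l(\beta_0)\le\sum_gn_g\mathrm{KL}(\bar y_g,p_g)\le\sum_g\frac{n_g(\bar y_g-p_g)^2}{p_g(1-p_g)}\le3d,\tag{11}$$
because the last summands are independent, with mean 1 and bounded variance.

*Deleting true predictors.* Obtain $\beta^*$ from $\beta_0$ by subtracting $bw_1$ from the first $d$ slopes. This sets $(d+\sqrt d)/2$ slopes to zero. By orthogonality, the log-odds change only in the cells $(1,\pm)$, by $\mp bd$. These two cells contain at most $n/d$ observations.

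Let $T_\nu$ be the sum of $y_i-p(x_i'\beta_0)$ over cell $(\nu,+)$ minus the same sum over cell $(\nu,-)$. The logistic loss is 1-Lipschitz and its second derivative is at most $1/4$. Therefore
$$l(\beta_0)-l(\beta^*)\le\min\{nb,\ bd|T_1|+nb^2d/8\}\le d\Delta_n+dT_1^2/n.$$
As $dT_1^2/n=O_P(1)$, (11) gives w.h.p.
$$\hat l(s_0)-l(\beta^*)\le d(\Delta_n+4).\tag{12}$$
If $s_0$ minimizes $GIC_a$, then $a(d+\sqrt d)/2\le2d(\Delta_n+4)$. This yields the upper bound in (i).

*Adding predictor $d+1$.* W.h.p. every group contains both responses, so $\hat\beta(s_0)$ exists. Its fitted log-odds are $\gamma$ for controls and $\gamma\pm z_\nu$ in the cells. The $z_\nu$ are free parameters, since $W$ is invertible. Replacing the $p_g$ by the fitted probabilities cannot increase the first sum in (11). Pinsker's inequality for the controls thus gives $\gamma=2+o_P(1)$.

Fix $\nu$ and mark its two cells by subscripts $\pm$. The score equation for $z_\nu$ is
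$$n_+p(\gamma+z_\nu)-n_-p(\gamma-z_\nu)=n_+\bar y_+-n_-\bar y_-.\tag{13}$$
The left side increases in $z_\nu$, with derivative at least $cm$ near $b\sqrt d$. At that point the two sides differ by $o_P(m)$, uniformly in $\nu$. So $\max_\nu|z_\nu-b\sqrt d|=o_P(1)$, and w.h.p. all fitted log-odds lie in $[1/2,4]$.

Let $e_\pm=\bar y_\pm-p_\pm$, $f_\pm=p(\gamma\pm z_\nu)-p_\pm$ and $\lambda_\pm=1/(p_\pm(1-p_\pm))$. The logit function is strongly convex on $[p(1/2),p(4)]$. Adding its tangent inequalities for the two cells, we get
$$2(\gamma-2)\ge\lambda_+f_++\lambda_-f_-+c(f_+^2+f_-^2).\tag{14}$$
By (13), the two residual sums $n_\pm(e_\pm-f_\pm)$ have a common value $R_\nu$, and $n_+f_+-n_-f_-=T_\nu$. Hence $f_\pm=e_\pm-R_\nu/n_\pm$ and $f_+^2+f_-^2\ge T_\nu^2/(8m^2)$. Put $\omega_\nu=(\lambda_+/n_++\lambda_-/n_-)^{-1}$, which is nonrandom and of order $m$. Then (14) implies
$$R_\nu\ge\omega_\nu(\lambda_+e_++\lambda_-e_-)+cT_\nu^2/m-Cm|\gamma-2|.$$

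Now sum over $\nu$. The first terms are independent and centered, with total variance $O(n)$. The variables $T_\nu^2/m$ are independent, with means bounded below and variances bounded above. So
$$\sum_\nu R_\nu\ge cd-Cn|\gamma-2|-O_P(\sqrt n).$$
The score of predictor $d+1$ at $\hat\beta(s_0)$ is $U=n_0(\bar y_0-p(\gamma))$, where $\bar y_0$ is the mean of the controls. Thus $n|\gamma-2|\le C|U|+O_P(\sqrt n)$. The score equation for the intercept reads $U=-2\sum_\nu R_\nu$. Combining the last three relations gives $|U|\ge cd-O_P(\sqrt n)$. Consequently
$$\hat l(s_0\cup\{d+1\})-\hat l(s_0)\ge\max_t\,(tU-nt^2/8)\ge cd^2/n-O_P(1).\tag{15}$$

*Adding noise.* We use a consequence of the theorem of Montgomery-Smith [12]. For a vector $\zeta$ of independent random signs, $r\in\mathbb R^n$ and $0<t\le\sqrt n$,
$$\mathscr P\big(\zeta'r\ge ct\|r\|_1/\sqrt n\big)\ge ce^{-Ct^2}.\tag{16}$$
Let $\beta$ be $\hat\beta(s_0)$ or $\beta^*$. Its residual vector $r$ is independent of the noise columns, and the controls ensure that w.h.p. $\|r\|_1\ge cn$. Take for $t$ a small multiple of $\sqrt{\log P}$, depending on $\varepsilon$. Then w.h.p. at least $d$ noise columns have score at least $\sigma=c\sqrt{n\log P}$ at $\beta$. By (10), giving the coefficient $2\sigma/n$ to $j\le d$ of them raises $l$ by at least $j\sigma^2/n\ge cj\log P$.

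For $\beta=\hat\beta(s_0)$ and $j=1$, this and (15) give the lower bound in (i). For $\beta=\beta^*$ and $j=(d+\sqrt d)/2$, comparison with (12) gives (ii). ∎

*Remark 2.* This design violates condition C2 of [11]. A step of fixed length in the direction $w_1$ moves the log-odds in two cells by order $\sqrt d$, and the curvature in that direction almost vanishes.

We saw in the proof of Theorem 1 that $\beta_{\min}=O(d^{-1/2})$. When this order is attained, $\Delta_n\asymp nd^{-3/2}$. Substituting in Theorems 1 and 2 gives the answer to our question.

**Corollary 1.** *Let $P=\lfloor n^\kappa\rfloor$ with $\kappa>1$, $d<k$ and $\beta_{\min}\asymp d^{-1/2}$.*

*(i) If $d=o(n^{4/7})$, GIC with $a=n^{1/7}$ is consistent under $B1$ and $B2$. If $d/n^{4/7}\to\infty$, then in the example of Theorem 2 w.h.p. there is no $a$ for which $s_0$ minimizes $GIC_a$.*

*(ii) If $d^{3/2}\log n=o(n)$, then under $B1$ and $B2$ w.h.p. $s_0$ is the unique best model of its size, and GIC with $a=A\log P$, pruned as in Theorem 1(ii), finds it. If $d^{3/2}\log n/n\to\infty$, then in the example of Theorem 2 w.h.p. $s_0$ minimizes no criterion of the form $-2\hat l(s)+f(|s|)$.*

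Finally we turn to estimation. Under C2 and $k^2\log P=o(n)$, Lemma 2 of [11] gives the rate $k\sqrt{\log P/n}$ uniformly over $A_0=\{s\in\mathscr M:s\supseteq s_0\}$.

**Theorem 3.** *Under $B1$ and $B2$, w.h.p.*
$$\max_{s\in A_0}\|\hat\beta(s)-\beta_0\|\le C\Big(\sqrt{\frac{k\log P}n}+\frac{k^{3/2}\log P}n\Big).\tag{17}$$
*If $P\ge n^2$ and $k^2\log P\ge n$, there is a deterministic design satisfying $B1$ and $B2$ with $\beta_0=0$ for which w.h.p. the left side is at least $ck^{3/2}\log P/n$.*

*Proof.* For $s\in A_0$ we have $\hat l(s)\ge l(\bar\beta)$. So (5) gives
$$\Psi\big(X(\hat\beta(s)-\bar\beta)\big)\le Ck\log P/n.\tag{18}$$
Lemma 1 and the bound on $\|\bar\beta-\beta_0\|_\infty$ now yield (17).

For the lower bound, let $K$ be the power of 4 in $(k/8,k/2]$, and take $W$ as above, of order $K$. Put
$$m=\lfloor n/(6K)\rfloor,\qquad\tau=\sqrt{K\log P/n},\qquad\mu=2m/(\varepsilon_0n\tau).$$
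Here $\varepsilon_0$ is a small constant, and $c,C$ below do not depend on it. Note that $K\to\infty$ and $\mu\sqrt K\le3/\varepsilon_0$.

The rows come in pairs $(1,x'),(1,-x')$, with an additional row $(1,0)$ if $n$ is odd. Split the pairs into $K$ cells of $m$ pairs and two blocks $I_1,I_2$ of at least $\lfloor n/6\rfloor$ pairs each. The first $K$ coordinates of $x$ equal $w_\nu$ in cell $\nu$, $\mu w_1$ in $I_1$ and $0$ in $I_2$. The other coordinates equal $0$ in the cells and $K^{-1/2}$ in $I_1$, and are independent random signs in $I_2$. Then $B1$ holds. The intercept is orthogonal to the other columns, so the cells and $I_2$ give $B2$ w.h.p., as in (10).

Let $y^\circ$ be the vector of response differences within pairs. Its inner products with the random columns, taken over $I_2$, are integers. By (16) and Hoeffding's inequality, w.h.p. at least $P^{0.9}$ of them lie in $[c\sqrt{n\log P},C\sqrt{n\log P}]$. Since $P\ge n^2$, some $K$ of them have a common value $\sigma_0$ in this interval. Let $s$ consist of these $K$ columns, whose restriction to $I_2$ we call $Z$, and of the first $K$ columns.

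Write $\hat\beta(s)=(\gamma,\alpha,\delta)$ for the intercept, the first $K$ slopes and the other $K$ slopes. Pair $i$ has fitted log-odds $\gamma\pm z_i$, and we put $g_i=p(\gamma+z_i)-p(\gamma-z_i)$. Since $\psi(2\gamma)\le4\psi(\gamma+z_i)+4\psi(\gamma-z_i)$, (18) gives $\gamma=o_P(1)$.

Let $U=\sum_{I_1}(y_i^\circ-g_i)$. The score equation for $\alpha$ in the direction $w_1$ says that $-\mu U$ equals the sum of $y_i^\circ-g_i$ over cell 1. Hence $|U|\le2m/\mu=\varepsilon_0n\tau$. Also $\sum_{I_1}y_i^\circ=O_P(\sqrt n)=o_P(n\tau)$. So w.h.p. the common value of $z_i$ on $I_1$ satisfies
$$|\mu w_1'\alpha+K^{-1/2}\mathbf 1'\delta|\le C\varepsilon_0\tau.\tag{19}$$

With $g=(g_i)_{i\in I_2}$, the score equations for $\delta$ read $Z'g=\sigma\mathbf 1$. Here $\sigma=\sigma_0+K^{-1/2}U\ge c\sqrt{n\log P}$ if $\varepsilon_0$ is small. W.h.p. $\|Z\|^2\le n$, and always $g_i^2\le g_iz_i$. Therefore
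$$K\sigma^2=\|Z'g\|^2\le n\|g\|^2\le n\,g'Z\delta=n\sigma\mathbf 1'\delta.$$
Thus $K^{-1/2}\mathbf 1'\delta\ge c\tau$. For small $\varepsilon_0$, (19) forces $\mu|w_1'\alpha|\ge c\tau$, and so
$$\|\alpha\|\ge c\tau/(\mu\sqrt K)\ge c\varepsilon_0K^{3/2}\log P/n.$$
By Fubini's theorem the random signs can be fixed so that $B2$ holds and this bound holds w.h.p. ∎

*Remark 3.* Let $P\ge n^2$. By Theorem 3, conditions $B1$ and $B2$ guarantee the uniform rate $\sqrt{k\log P/n}$ exactly when $k^2\log P=O(n)$, which is the boundary of the growth condition in [11]. They guarantee uniform consistency exactly when $k^{3/2}\log P=o(n)$. All our sharpness statements concern the worst case over designs, under (2). We do not claim that the factor $\log^3k$ in (2) is optimal.
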